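# Tight I/O Bounds for Exact Real-Arithmetic Decoding of GELU Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model does not fit in fast memory, each decoding step moves its weights and its key-value (KV) cache. The cache is a function of the weights and the context, so a different algorithm might avoid most of this traffic. We determine when it can, in exact real arithmetic. An algorithm may preprocess the weights and contexts in any piecewise analytic way. It may then use any number of semialgebraic operations, exponentials, logarithms, trigonometric functions and error functions.

Consider an $l$-layer multi-head GELU transformer without normalization, with width $h$ and $P$ parameters. It serves $b$ contexts of $n$ real embeddings from a fast memory of $M$ words. If $P+bnh\ge14M$ and $n\sqrt M\ge h$, the optimal traffic of one step is $\Theta_\varepsilon(P+blnh)$ for $M\le(1-\varepsilon)nh$, and $\Theta_\varepsilon(P+bnh+blnh\min\{1,h^2/M\})$ for $M\ge(1+\varepsilon)nh$. For ReLU, SiLU and GELU, we also show that $(1-o(1))\,blnh$ words must move as $n\to\infty$ with the other parameters fixed. This is half the KV cache, and it is attained once a few width-$h$ vectors per head fit in fast memory. The lower bounds hold for almost every input.

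## 1 Introduction

Generative inference of large language models (LLMs) is often limited by data movement. FlexGen (Sheng et al., 2023) studied this limit for a single GPU that offloads tensors to slower storage. It describes generation as the traversal of a grid of layer computations, and argues that its zig-zag block schedule is within a factor of two of the best traversal. All traversals in that analysis move the same KV cache, so only the weight traffic is optimized.

This leaves the larger question open: **how much traffic does decoding itself require?** An algorithm need not follow the grid. It can recompute the cache, encode it jointly across layers and sequences, precompute functions of the weights, or use algebraic identities that bypass the usual intermediate values.

The first challenge is that counting input information is too weak. The weights and contexts occupy $P+bnh$ words, and they determine all $2blnh$ words of the cache. A bound of order $blnh$ can exceed the size of the whole input by a factor of order $l$.

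The second challenge is that the standard method for such superlinear bounds (Hong and Kung, 1981) starts from a fixed computation graph. A bound on the function must first prove that particular intermediate values cannot be avoided.

We address both challenges in a model with exact real words, free preprocessing and free computation (Section 4.1).

**(Contribution 1)** For GELU transformers, we determine the I/O complexity of a batched step up to a constant factor (Theorem 4.1). We assume $P+bnh\ge14M$, $n\sqrt M\ge h$, and that $M$ is outside the window $(1\pm\varepsilon)nh$.

- If one context does not fit in fast memory, ordinary KV caching is optimal.
- If one context fits, the better of ordinary caching and full recomputation is optimal.

For large batches and $n\ge h$, the cost drops by a factor of order $\min\{l,n/h\}$ across the window.

**(Contribution 2)** For ReLU, SiLU and GELU, we find the leading constant for very long contexts, $n\gg lhM$ (Theorem 4.2). When a layer fits in fast memory, the ratio of the zig-zag schedule's traffic to the optimum over all algorithms in our model tends to exactly $2$ as $n\to\infty$.

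**(Contribution 3)** For GELU, the cache lower bounds survive when new tokens come from a finite vocabulary known during preprocessing (Theorem 5.1). They then apply to a window of $k$ externally chosen tokens, provided the number of possible windows exceeds $blnh$ times the storage size.

The proofs perturb individual nonlinearities infinitesimally. Each stored word that a step reads can detect only one linear combination of the perturbations, while the output detects all of them. The remaining nonlinearities must therefore be evaluated again, and we bound how many can be evaluated per unit of traffic.

The results concern exact outputs. They give no lower bound for quantized or otherwise approximate inference.

## 2 Related Work

On the **system** side, caching layer inputs instead of keys and values halves the cache. This idea appears in EL-Attention (Yan et al., 2021) and XQuant (Tomar et al., 2025). Our upper bounds use it, FlexGen's block schedule, and plain recomputation. Our contribution is the matching lower bounds.

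On the **complexity** side, Saha and Ye (2024) show that FlashAttention (Dao et al., 2022) is I/O-optimal for large caches among algorithms that compute the score matrix. Lemma A.7(a) is a Jacobian version of their counting argument. Haris and Onak (2025) prove memory lower bounds for one attention layer whose keys and values are free inputs. Such bounds cannot be added over layers, because all layers' caches come from the same context. Haverbeck et al. (2026) study the running time of approximate attention after preprocessing.

Saha et al. (2026) bound the size of circuits with exponentials that evaluate transformers. Lin and Myrisiotis (2026) transfer those bounds to branching machines by fixing a run on an open set, as we do in Lemma A.1. Those works charge for arithmetic, which is free here. To our knowledge, no earlier bound for multi-layer decoding exceeds the input size while allowing both free preprocessing and free computation.

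We use the segment method of Hong and Kung (1981), and we measure information by ranks of derivatives, following Abelson (1980). Lemma A.2 uses the differential-form method of Ax (1971) and Rosenlicht (1976), which Blázquez-Sanz et al. (2021) develop for much more general differential equations. We give a direct proof of the case that we need.

## 3 Background: LLM Inference

**Generative Inference.** We use the layer equations of Sheng et al., which omit biases and normalization. There are $l\ge2$ layers of width $h$, each with $H$ heads of dimension $d=h/H\ge2$ and an MLP of width $h_2$, where $h\le h_2\le4h$. Layer $i$ has weights $W_Q^i,W_K^i,W_V^i,W_O^i\in\mathbb R^{h\times h}$, $W_1^i\in\mathbb R^{h\times h_2}$ and $W_2^i\in\mathbb R^{h_2\times h}$.

Let $x_\tau^0\in\mathbb R^h$ be the embedding at position $\tau$. In a given head of layer $i$, let $q_\tau,k_\tau,v_\tau$ be that head's blocks of $x_\tau^{i-1}W_Q^i$, $x_\tau^{i-1}W_K^i$ and $x_\tau^{i-1}W_V^i$. For $j\le\tau$, the head computes

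$$
s_{\tau j}=\langle q_\tau,k_j\rangle,\qquad p_{\tau j}=\frac{e^{s_{\tau j}}}{\sum_{j'\le\tau}e^{s_{\tau j'}}},\qquad o_\tau=\sum_{j\le\tau}p_{\tau j}v_j .
$$

Writing $o_\tau^i$ for the concatenated head outputs, the layer computes

$$
z_\tau^i=x_\tau^{i-1}+o_\tau^iW_O^i,\qquad u_\tau^i=z_\tau^iW_1^i,\qquad x_\tau^i=z_\tau^i+\sigma(u_\tau^i)W_2^i .
$$

The activation $\sigma(u)$ is ReLU, $\max(u,0)$; SiLU, $u/(1+e^{-u})$; or GELU, $u\Phi(u)$. Here $\Phi$ is the standard normal distribution function, and $\phi=\Phi'$.

**Memory Analysis.** The weights $\theta$ have $P=l(4h^2+2hh_2)=\Theta(lh^2)$ entries. A batch $X$ of $b$ contexts of length $n$ has $bnh$ entries. Let $X^i$ collect the rows $x_\tau^i$, $\tau\le n$, of the batch. We call $X^0,\dots,X^{l-1}$ the *layer inputs*. They have $blnh$ entries, and the KV cache has twice as many.

**Throughput and Latency.** A *decoding step* receives one new embedding per sequence, together denoted $T\in\mathbb R^{b\times h}$. It returns $x_{n+1}^l$ for each sequence. At unit bandwidth and with free computation, a step that moves $Q$ words has latency $Q$ and throughput $b/Q$.

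## 4 Optimal Offloading

### 4.1 Problem Formulation

The machine has $M$ words of fast memory and unlimited slow memory. A word holds a real number. The inputs are $(\theta,X,T)$, and an algorithm has two parts.

**Preparation.** Before $T$ arrives, the algorithm fills both memories with functions of $(\theta,X)$ at no cost. We require only that, near almost every $(\theta,X)$, it writes finitely many words and each is real analytic. This includes ordinary caches, linear codes, factorizations and rounded copies.

**Step.** Next, $T$ is placed in slow memory and a program runs. The program is a possibly infinite decision tree with the following instructions.

- Copy a word from one memory to the other, at cost $1$.
- Replace a fast word by any semialgebraic function of the fast memory, at no cost. This includes arithmetic, real constants, roots and maxima.
- Apply $\exp$, $\log$, $\sin$, $\cos$ or $\Phi$ to a fast word, at no cost.
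- Branch on the sign of a fast word, at no cost. Addresses can thus depend on data.

The program must write its outputs from fast to slow memory. We write $Q$ for the cost of a run, and $Q^*$ for the least worst-case cost of an algorithm that is always exact. Below, $c_0$ is a sufficiently large absolute constant.

### 4.2 Three Schedules

**KV caching.** Process the batch layer by layer. Blocked matrix multiplication costs $O(h^2+bh+bh^2/\sqrt M)$ per layer. Attention costs $O(bnh)$ per layer even with constant fast memory, by storing the scores and then streaming the values. If $M\ge c_0$ and $n\sqrt M\ge h$, the total is $O(P+blnh)$.

If $M\ge c_0h^2$, each layer's weights can stay in fast memory for the whole batch. This is the zig-zag schedule with attention on the GPU, and it costs $P+2blnh+O(blh)$.

**Layer-input caching.** Store $X^0,\dots,X^{l-1}$, and process one sequence at a time. In each head, fold the key projection into the query to get $\tilde q\in\mathbb R^h$. One pass over a layer's rows accumulates $\sum_je^{\langle\tilde q,x_j\rangle}x_j$ and $\sum_je^{\langle\tilde q,x_j\rangle}$ for all heads. Apply the value projections afterwards, streaming all weights. If $M\ge c_0hH$, the cost is $blnh+O(bP)$.

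**Recomputation.** Store only the weights and contexts. Reserve $20h^2$ fast words for one layer's weights and scratch space, and suppose that

$$
g=\left\lfloor\frac{M-20h^2}{(n+1)h}\right\rfloor\ge1 .
$$

Load $g$ sequences and stream the layers past them. Update each sequence in place, from its last position to its first, forming keys and values when needed. The cost is $\lceil b/g\rceil P+O(bnh)$.

Each schedule can update its stored data for the next step within its stated cost.

### 4.3 I/O Complexity

Every lower bound below holds in a strong form. For each algorithm, it holds at almost every input on which that algorithm returns the exact output. The proofs are in Appendix A.

**Theorem 4.1.** *Let $\sigma$ be GELU and $0<\varepsilon<1$. Suppose that $M\ge c_0$, $n\sqrt M\ge h$ and $P+bnh\ge14M$. Then, with constants depending only on $\varepsilon$,*

$$
Q^*=\begin{cases}\Theta_\varepsilon(P+blnh),&M\le(1-\varepsilon)nh,\\[2pt] \Theta_\varepsilon\big(P+bnh+blnh\min\{1,h^2/M\}\big),&M\ge(1+\varepsilon)nh.\end{cases}
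$$

The proof gives two explicit inequalities, which need none of the theorem's three size assumptions:

$$
Q+M\ \ge\ \frac{b(l-1)nh}{5+4M/h^2},\tag{1}
$$

$$
Q+M\ \ge\ \frac{\varepsilon^2\,b(l-1)nh}{76\ln(4/\varepsilon)}\qquad\text{if }M\le(1-\varepsilon)nh.\tag{2}
$$

For very long contexts, softmax alone forces the traffic.

**Theorem 4.2.** *Let $\sigma$ be ReLU, SiLU or GELU. Then*

$$
Q^*\ \ge\ blnh\left(1-11\sqrt{lhM/n}\right).
$$

*If $M\ge c_0hH$, then also $Q^*\le blnh+O(bP)$. In that case $Q^*=(1+o(1))\,blnh$ as $n\to\infty$ with the other parameters fixed.*

Dividing the cost of the zig-zag schedule by these bounds gives the following.

**Corollary 4.3.** *Let $M\ge c_0h^2$. Under the hypotheses of Theorem 4.1, the ratio of the zig-zag cost to $Q^*$ is $\Theta_\varepsilon(1)$ if $M\le(1-\varepsilon)nh$, and $\Theta_\varepsilon(\min\{l,M/h^2\})$ if $(1+\varepsilon)nh\le M\le bnh$. For all three activations, the ratio tends to $2$ as $n\to\infty$ with the other parameters fixed.*

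This factor of two comes from storing both keys and values. FlexGen's factor of two has a different source, namely storage left unused while the cache grows.

### 4.4 Extension to Multiple GPUs

Suppose that $p$ GPUs exchange data for free, and share their traffic to slow memory evenly over $p$ unit-bandwidth links. They then form one machine with fast memory $pM$. Let $\sigma$ be GELU, $M\ge\max\{c_0h^2,(1+\varepsilon)nh\}$ and $pM\le\min\{P/14,bnh\}$. Theorem 4.1 gives total traffic $\Theta_\varepsilon(bnhP/(pM))$, and hence optimal throughput $\Theta_\varepsilon(p^2M/(nhP))$. Sheng et al. observed superlinear scaling of decoding throughput. In this idealized range, the optimal scaling is quadratic.

## 5 Finite Vocabularies

If the next embedding comes from a known finite table, preparation can store the answer for every possible token. A lower bound must then limit storage and cover several tokens.

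Let the inputs be $(\theta,X,E)$, where $E\in\mathbb R^{V\times h}$ is an embedding table. The contexts remain free real inputs. Preparation sees all the inputs and writes at most $N$ words. A *continuation* is a set of $k\ge1$ rows of $E$, appended in index order to every context. Each continuation has its own program, which reads the prepared memories and must return $x^l_{n+k}$ for every sequence.

**Theorem 5.1.** *Let $\sigma$ be GELU. For each such algorithm and almost every input, at most $blnh\cdot N$ continuations are answered exactly at a cost that violates (1) or (2).*

Thus, if $\binom Vk>blnh\cdot N$, some $k$ consecutive steps of an exact decoder together obey (1) and (2). For example, $k=7$ suffices when $V=10^4$ and both $blnh$ and $N$ are at most $10^{12}$. Over externally chosen continuations, precomputing possible futures can then reduce these worst-case bounds per step by at most a factor of $k$.

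## 6 Conclusion

Under the hypotheses of Theorem 4.1, no exact algorithm in our model improves on the better of caching and recomputation by more than a constant factor. The analogous law for ReLU and SiLU at moderate context lengths is not settled here, and neither is the finite-precision problem.

## A Appendix

### A.1 Notations

A *neuron* $v$ consists of a sequence, a position, a layer and an MLP coordinate. Its pre-activation is $u_v$. It is *marked* if its position is at most $n$, its layer is at most $l-1$, and its coordinate is at most $h$. There are $b(l-1)nh$ marked neurons.

**Lemma A.1.** *Almost every input on which an algorithm is exact lies in a product $O=O_1\times O_2$ of open balls, for $(\theta,X)$ and $T$, with the following properties. On $O$, the program follows one finite path, all its values are analytic, and its output is exact. Each semialgebraic instruction gives a function algebraic over the field generated by its operands. Each ReLU pre-activation has constant sign.*

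*Proof.* The sign of an analytic function on a ball is locally constant outside a null set. The domain of a semialgebraic function $g$ splits into finitely many semialgebraic analytic manifolds, on each of which $g$ is analytic and satisfies a polynomial equation $p(a,g(a))=0$ with $p(a,\cdot)\ne0$ (Bochnak et al., 1998). Membership in a piece is decided by finitely many polynomial signs.

Induction along the tree, and along the network, now gives every claim except exactness throughout $O$. Only countably many balls and null sets arise. On a ball where the computed and true outputs are different analytic functions, they agree only on a null set. ∎

Fix such an $O$, and call its path *the run*. Replace each ReLU by the identity or zero, according to its sign on $O$. All network values are then analytic on the entire input space. **To show that an analytic expression in network values is nonzero, we may therefore evaluate it at any weights and embeddings, even outside $O$.** We never specialize the run in this way.

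Take $R=lnh+P$ *copies* of the run. They share $(\theta,X)$ and the prepared words, and have independent new inputs $T_1,\dots,T_R$. Let $\mathcal O$ be the ring of complex-valued analytic functions on $O_1\times O_2^R$, and let $\mathbb F$ be its fraction field. The *rank* of a set of functions is the rank of its Jacobian over $\mathbb F$.

A *derivation* is a $\mathbb C$-linear map $D:\mathbb F\to\mathbb F$ satisfying the product rule. It *kills* $f$ if $Df=0$. A derivation that kills some functions kills everything algebraic over them. It need not obey the chain rule at $\exp$ or $\Phi$.

The *exponents* of a computation are the arguments of $\exp$, the results of $\log$, $\sqrt{-1}$ times the arguments of $\sin$ and $\cos$, and $-u^2/2$ for each argument $u$ of $\Phi$. If $De^w=e^wDw$ for all exponents $w$, then $D$ obeys the chain rule at each $\exp$, $\log$, $\sin$ and $\cos$, and at each $\phi(u)$.

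### A.2 Perturbing the Nonlinearities

Call real functions $u,u'$ *equivalent* if $u^2-u'^2$ is constant. A member of a family is *isolated* if it is nonconstant and equivalent to no other member.

**Lemma A.2.** *Let $\mathcal W\subset\mathcal O$ be finite, and let $(u_k)$ be a finite family of real functions in $\mathcal O$. Let $\alpha:\mathcal O\to\mathbb C$ be linear, with $\alpha(1)=0$ and $\alpha(u_k^2)=0$ for all $k$. Let $\beta_k\in\mathbb C$ be zero unless $u_k$ is isolated. Then some derivation $D$ kills all input coordinates and satisfies*

$$
De^w=e^w\big(Dw+\alpha(w)\big)\quad(w\in\mathcal W),\qquad D\Phi(u_k)=\phi(u_k)Du_k+\beta_k .
$$

*Proof.* Let $\Omega$ be the space of Kähler differentials of $\mathbb F/\mathbb C$, with differential $\delta$. We use four standard facts.

- **(F1)** Derivations correspond to $\mathbb F$-linear functionals on $\Omega$. Functions are algebraically independent over $\mathbb C$ exactly when their differentials are linearly independent.
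- **(F2)** Each derivation $\partial$ induces an additive map $L$ on $\Omega$ with $L(f\,\delta g)=\partial f\,\delta g+f\,\delta(\partial g)$.
- **(F3)** If $\sum_jc_j\,\delta y_j/y_j=\delta v$ with $c_j\in\mathbb C$, then $v\in\mathbb C$ (Ax, 1971; Rosenlicht, 1976). This is usually stated for rationally independent $c_j$. The general case follows by taking a basis of the group they generate.
- **(F4)** The functions $x,e^x$ are algebraically independent, and so are $x,\phi(x),\Phi(x)$ (Liouville). The same holds with a nonconstant real analytic function in place of $x$, since its image contains an interval.

Discard constant $u_k$, for which there is nothing to prove. Add every $-u_k^2/2$ to $\mathcal W$. Put

$$
\eta_w=\frac{\delta e^w}{e^w}-\delta w,\qquad \omega_k=\delta\Phi(u_k)-\phi(u_k)\,\delta u_k-\Phi(u_k)\,\eta_{-u_k^2/2}.
$$

We need a functional sending the coordinate differentials to $0$, each $\eta_w$ to $\alpha(w)$, and each $\omega_k$ to $\beta_k$. It exists if these values respect every linear relation among the forms.

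*Step 1: it suffices to check constant relations.* The linear map $\delta f\mapsto\nabla f$ kills every $\eta_w$ and $\omega_k$, and sends the coordinate differentials to a basis. So the latter occur in no relation.

Let $L$ be induced by a coordinate derivative $\partial$. Direct calculation gives $L\eta_w=0$ and

$$
L\big(\delta\Phi(u)-\phi(u)\delta u\big)=\partial u\,\big(\delta\phi(u)+u\phi(u)\delta u\big)=\partial\Phi(u)\cdot\eta_{-u^2/2}.
$$

Hence $L\omega_k=0$. Take an $\mathbb F$-relation of minimal support, with one coefficient equal to $1$. Applying each $L$ shows that all its coefficients are constant. Thus any $\mathbb C$-independent subfamily of the forms is $\mathbb F$-independent, and we need only consider a relation

$$
\sum_kc_k\omega_k+\sum_wc_w\eta_w=0,\qquad c_k,c_w\in\mathbb C.\tag{3}
$$

Also, wedge identities among the forms hold in the exterior square of their complex span.

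*Step 2: the relation splits by class.* For an equivalence class $A$ of indices, let $\eta_A$ be the common form $\eta_{-u_k^2/2}$, and put $\omega_A=\sum_{k\in A}c_k\omega_k$. Since $\eta_w$ is additive in $w$, (F1) and (F4) show that the $\eta_A$ are distinct and nonzero. Exterior differentiation gives

$$
\delta\eta_w=0,\qquad\delta\omega_A=\eta_A\wedge\omega_A .
$$

Let $\mathcal E$ be the complex span of the $\eta_w$. We claim that every $\omega_A$ lies in $\mathcal E$. Otherwise, by (3), there is a shortest nonempty sum $\sum_A\gamma_A\omega_A\in\mathcal E$ with complex $\gamma_A\neq0$ and $\omega_A\notin\mathcal E$. It has at least two terms, say $A_1$ and $A_2$. Differentiating gives $\sum_A\gamma_A\eta_A\wedge\omega_A=0$.

Contract this with a complex functional $\mu$ such that $\mu(\eta_{A_1})\ne\mu(\eta_{A_2})$. We get $\sum_A\gamma_A\mu(\eta_A)\omega_A\in\mathcal E$. Subtracting $\mu(\eta_{A_1})$ times the original sum leaves a shorter nonempty sum, a contradiction.

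*Step 3: the values respect (3).* Since $\omega_A\in\mathcal E$, it is closed. So $\eta_A\wedge\omega_A=0$, and $\omega_A$ is a complex multiple of $\eta_A$. If $A=\{k\}$, this forces $c_k=0$, because $\delta\Phi(u_k)$ is independent of $\delta u_k$ and $\delta\phi(u_k)$. Hence $\sum_kc_k\beta_k=0$.

Relation (3) now involves only forms $\eta_w$. By (F3), $\sum_wc_ww$ is a constant plus a complex combination of the $u_k^2$. Hence $\sum_wc_w\alpha(w)=0$. ∎

### A.3 What a Step Must Read

For one sequence, write the step's output as $F(t;X^0,\dots,X^{l-1})$. Here $t$ is the new embedding, and the layer inputs are treated as independent arguments. Let $G(t)$ be the $h\times lnh$ Jacobian of $F$ in the layer inputs, evaluated at their true values.

**Lemma A.3.** *For any number of layers and any context length, there are weights, a context and a vector $y$ for which the columns of $G(\lambda y)$ are linearly independent functions of $\lambda\in\mathbb R$.*

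*Proof.* Set $W_2^i=0$, $W_K^i=W_V^i=I$, $W_Q^i=iI$ and $W_O^i=\rho I$, where $i$ is the layer index. Let each head's block of $y$ be a unit vector, and let $x_j^0=jy$.

As $\rho\to0$, every layer input tends to $X^0$. The block of $G/\rho$ for layer $i$ tends to the Jacobian of that layer's attention output in the context rows. Linear independence is witnessed at finitely many values of $\lambda$, so it suffices to prove it in this limit. The heads then act on separate coordinates, and we consider one head.

In layer $i$, position $j\le n$ has score $i\lambda j$, and the new position has score $i\lambda^2$. Moving the context rows in directions $\xi_j^i$ changes the attention output $o$ at the rate

$$
\sum_{j\le n}p_j\left[\xi_j^i+i\lambda\langle y,\xi_j^i\rangle(jy-o)\right].
$$

As $\lambda\to\infty$, the new position dominates the softmax, so this equals

$$
e^{-i\lambda^2}\sum_{j\le n}e^{i\lambda j}\left[\xi_j^i+i\lambda\langle y,\xi_j^i\rangle(j-\lambda)y\right]+O\big(e^{-2i\lambda^2+O(\lambda)}\big).
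$$

Each bracket is a polynomial in $\lambda$ with constant term $\xi_j^i$. Take the least $i$ with $\xi^i\ne0$, and then the largest $j$ with $\xi_j^i\ne0$. That term dominates the sum over all layers and positions, so the sum is nonzero. ∎

Call a derivation *quiet* if it kills $\theta,T_1,\dots,T_R$ and obeys the chain rule in two places: at every transcendental instruction of every copy of the run, and throughout the network's formulas for position $n+1$ in every copy. Quiet derivations form an $\mathbb F$-space.

**Lemma A.4.** *The vectors $(DX^0,\dots,DX^{l-1})$, for quiet $D$, span a space of dimension at most $Q+M$.*

*Proof.* The run uses at most $Q+M$ prepared words, and all copies use the same ones. The quiet derivations that kill these words form a subspace of codimension at most $Q+M$.

By induction along the run, such a $D$ kills every value in every copy, including the outputs. For each sequence, the chain rule gives

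$$
G(t_r)\,(DX^0,\dots,DX^{l-1})=0\qquad(r=1,\dots,R),
$$

where $t_r$ is its row of $T_r$. By Lemma A.3, the stacked matrices $G(t_r)$ have full column rank at some point, and hence over $\mathbb F$. So $D$ kills all layer inputs. ∎

**Lemma A.5.** *We have $Q+M\ge bnh$. For GELU, we also have $Q+M\ge P/6$.*

*Proof.* The partial derivatives in the entries of $X$ are quiet, so the first claim follows from Lemma A.4.

For the second, evaluate at $W_O^i=W_2^i=0$. Let column $a$ of $W_1^i$ be $\gamma_{ia}$ times the first unit vector, with distinct $\gamma_{ia}>0$. The derivative of the output in $(W_2^i)_{ac}$ is then $\sigma(\gamma_{ia}\lambda)$ times the $c$-th unit vector, where $\lambda$ is the first coordinate of $t$. These functions are independent, since $\sigma(\gamma\lambda)\sim-\phi(\gamma\lambda)$ as $\lambda\to-\infty$.

So no nonzero $\mathbb F$-combination of these $lhh_2$ partial derivatives kills the outputs of all copies. As in Lemma A.4, none can kill all the prepared words used. Hence $Q+M\ge lhh_2\ge P/6$. ∎

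For GELU, say that the run *recomputes* a neuron $v$ if it applies $\Phi$ to a value equivalent to $u_v$.

**Lemma A.6.** *For GELU, the run recomputes all but at most $Q+M$ marked neurons.*

*Proof.* At $W_O^i=W_2^i=0$, each pre-activation is the inner product of an embedding with a column of some $W_1^i$. So the pre-activations of distinct neurons, including the new ones in all copies, are nonconstant and inequivalent.

Let $v$ be marked and not recomputed. Then $u_v$ is isolated in the family of all these pre-activations and all arguments of $\Phi$ in the copies of the run. Apply Lemma A.2 to this family and all exponents, with $\alpha=0$ and with $\beta=1$ only at $v$. This gives a quiet derivation $D_v$.

Let $D=\sum_v\gamma_vD_v$ with $\gamma\ne0$. In a sequence where $\gamma$ is nonzero, take the first layer $i$ where it is nonzero. Then $D$ kills that sequence's $X^{i-1}$, $z^i$ and $u^i$, so

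$$
Dx_\tau^i=\sum_{a\le h}\gamma_{\tau a}\,u^i_{\tau a}\,(W_2^i)_{a,\cdot}\,.\tag{4}
$$

The first $h$ rows of $W_2^i$ are independent over $\mathbb F$, so (4) is nonzero for some $\tau$. The $D_v$ therefore give independent vectors in Lemma A.4. ∎

### A.4 What a Segment Can Recompute

A *segment* is a consecutive part of the run. If it contains $L$ transfers, it has at most $M+L$ *sources*: the initial fast words and the words loaded.

The gradient of every value in a segment lies in the $\mathbb F$-span of its sources' gradients. For transcendental instructions this is the chain rule. For semialgebraic ones, differentiate the minimal polynomial. Equivalent nonconstant functions have proportional gradients, since $u\nabla u=u'\nabla u'$. Hence **the pre-activations recomputed in a segment have rank at most $M+L$.**

**Lemma A.7.** *Let $S$ be a set of marked neurons whose pre-activations have rank $r$.*

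*(a) We have $|S|\le2r+r^2/h^2$.*

*(b) Let $n/2\le n_0<n$ be an integer, and let $B=n_0h$. If all neurons in $S$ have positions greater than $n_0$, then $r\ge B(1-e^{-|S|/B})$.*

*Proof.* The rank is at least that of any submatrix of the Jacobian at any point.

(a) Set $W_O^i=W_2^i=0$. Each pre-activation is then $\langle x,w\rangle$, for an embedding $x$ and a weight column $w$. View $S$ as a bipartite graph between embeddings and columns. Choose any $h$ vectors on each side to be linearly independent.

Differentiating in the embeddings gives $\sum_x\min\{\deg x,h\}\le r$. Differentiating in the columns gives the same inequality on the other side. So at most $2r$ edges touch a vertex of degree less than $h$. Each side has at most $r/h$ other vertices, and these span at most $r^2/h^2$ edges.

(b) Call positions up to $n_0$ *early*. Index the $B$ entries of a sequence's early embeddings by $\mathbb Z_{n_0}\times\mathbb Z_h$. Choose a shift $(\mu_i,\nu_i)$ in this group for each layer. Specialize as follows.

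- The first two coordinates of $x_\tau^0$ form a point at angle $2\pi\tau/n_0$. Its radius is $1$ if $\tau$ is early, and $1/2$ otherwise.
- In every head of layer $i$, the key consists of the first two coordinates, padded with zeros. The query is $\gamma$ times their rotation by $2\pi\mu_i/n_0$.
- Set $W_V^i=I$, $W_O^i=\rho^{\,l+1-i}I$ and $W_2^i=0$. For $a\le h$, column $a$ of $W_1^i$ is the unit vector with index $a+\nu_i$.

Take a neuron of $S$ with layer $i$, position $\tau$ and coordinate $a$. Differentiate its pre-activation in the early embeddings, and divide by $\rho^{\,l+1-i}$. The residual term $x_\tau^0$ contributes nothing, and earlier layers contribute $O(\rho)$. As $\rho\to0$, we obtain the gradient of coordinate $a+\nu_i$ of layer $i$'s attention output, applied to $X^0$.

The unique largest score is at the early position congruent to $\tau+\mu_i$. As $\gamma\to\infty$, the softmax concentrates there, and its derivatives tend to zero. The gradient therefore tends to the unit vector of entry $(\tau+\mu_i,a+\nu_i)$ of the same sequence. Rank cannot increase in a limit, so $r$ is at least the number of distinct entries reached.

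Now choose the shifts independently and uniformly. Suppose a sequence has $m_i$ neurons of $S$ in layer $i$, and $m$ in total. Since $n-n_0\le n_0$, the neurons of one layer reach distinct entries. A given entry is missed with probability $\prod_i(1-m_i/B)\le e^{-m/B}$.

The sequence thus contributes at least $f(m)=B(1-e^{-m/B})$ entries in expectation. Since $f$ is subadditive, the expected total is at least $f(|S|)$. Some choice of shifts attains this. ∎

### A.5 Proof of Theorem 4.1

**Inequality (1).** Cut the run into at most $Q/M+1$ segments of at most $M$ transfers. By Lemma A.7(a), each recomputes at most $4M+4M^2/h^2$ marked neurons. Lemma A.6 gives

$$
b(l-1)nh\le Q+M+(Q/M+1)(4M+4M^2/h^2)=(Q+M)(5+4M/h^2).
$$

**Inequality (2).** If $n<4/\varepsilon$, then $M/h^2\le4/\varepsilon$, and (2) follows from (1). Otherwise, put

$$
m=\lfloor\varepsilon n/2\rfloor\ge\varepsilon n/4,\qquad n_0=n-m,\qquad L=\lfloor\varepsilon nh/4\rfloor\ge\varepsilon nh/8 .
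$$

Cut the run into at most $Q/L+1$ segments of at most $L$ transfers. Count only marked neurons at the last $m$ positions. Those recomputed in a segment have rank

$$
r\le M+L\le(1-3\varepsilon/4)nh\le(1-\varepsilon/4)B .
$$

By Lemma A.7(b) and convexity, their number is at most $-B\ln(1-r/B)\le2r\ln(4/\varepsilon)$. The segments' ranks sum to at most $Q+M(Q/L+1)\le9(Q+M)/\varepsilon$. Lemma A.6 gives

$$
b(l-1)mh\le(Q+M)\left(1+\frac{18\ln(4/\varepsilon)}{\varepsilon}\right)\le\frac{19\ln(4/\varepsilon)}{\varepsilon}(Q+M),
$$

which implies (2).

**The lower bounds.** Lemma A.5 gives $Q+M\ge(P+bnh)/7\ge2M$. Hence $Q\ge(Q+M)/2$. Together with (1), (2) and $l-1\ge l/2$, this gives both lower bounds.

**The upper bounds.** KV caching handles the first case. It also handles the second when $M\le42h^2/\varepsilon$.

In the remaining case, $M-nh\ge\varepsilon M/2>21h^2$ and $M-20h^2\ge M/2$. So recomputation has $g\ge1$ and $g\ge M/(8nh)$. Its cost is $O(P+bnh+bnhP/M)$, and $P\le12lh^2$. ∎

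### A.6 Proof of Theorem 4.2

The upper bound is layer-input caching. For the lower bound, we may assume $Q\le blnh$ and $n\ge lhM$.

Because $e^{a+a'}=e^ae^{a'}$, a score need not appear in any single segment. We therefore bound the linear span of the run's exponents. Let $\mathcal S$ be the set of scores at positions $\tau\le n$ in layers $1,\dots,l-1$, over all heads and sequences.

**Step 1: Hessians separate the scores.** For points $\zeta_1,\dots,\zeta_{lH}\in O$, let $\mathcal H(f)$ be the tuple of Hessians of $f$ in the variables $X$ at these points. For $f\in\mathcal O$, evaluate with $T_1=\dots=T_R$ equal to the point's $T$. All copies of a value then have the same image under $\mathcal H$.

For an open dense set of choices of points, the $\mathcal H(s)$, $s\in\mathcal S$, are linearly independent. To see this, assign one point to each layer and head, allowing points outside $O$. At that point, set all $W_O^i=W_2^i=0$. Make that head's score $s_{\tau j}$ the product of the first coordinates of $x_\tau^0$ and $x_j^0$, and make all other heads' scores zero. These distinct quadratic monomials have independent Hessians, so some analytic minor is nonzero.

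**Step 2: the run spans few Hessians.** Cut the run into at most $Q/M+1$ segments of at most $M$ transfers. In each, choose sources $a_1,\dots,a_r$, $r\le2M$, whose gradients form a basis for all source gradients. Choose the points of Step 1 so that these gradients are also independent at each point. This is another open dense condition.

Near each point, the $a_j$ are part of a coordinate system, and every exponent of the segment is a function of them alone. Its Hessian lies in the span of the $\nabla^2a_j$ and the symmetric products of the $\nabla a_j$. This span has dimension at most $2M+M(2M+1)\le5M^2$.

Let $\mathcal N$ be spanned by the images under $\mathcal H$ of the run's exponents, the exponents of the network's activations, and the scores at position $n+1$. Then

$$
\dim\mathcal N\le5lHM(Q+M)+8blnh+blnh\le\Delta:=19\,lHM\cdot blnh .
$$

For each functional $\Lambda$ vanishing on $\mathcal N$, apply Lemma A.2 to all exponents and all arguments of $\Phi$, with $\alpha=\Lambda\circ\mathcal H$ and $\beta=0$. The resulting derivation is quiet and obeys the chain rule at every activation. By Step 1, the vectors $(\alpha(s))_{s\in\mathcal S}$ fill a subspace $\mathcal L\subseteq\mathbb C^{\mathcal S}$ of codimension at most $\Delta$.

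**Step 3: these derivations move most layer inputs.** Let $\mathcal L_i$ consist of the layer-$i$ parts of the vectors in $\mathcal L$ that vanish in earlier layers. Then $\sum_i\dim\mathcal L_i=\dim\mathcal L$. Choose a set of coordinates onto which $\mathcal L_i$ projects bijectively, and call those scores *free*. At most $\Delta$ scores in all are not free. Call a softmax row *good* if it has at least $d+1$ free scores.

A derivation giving a vector of $\mathcal L_i$ kills $X^0,\dots,X^{i-1}$. In each head of layer $i$, it satisfies

$$
Do_\tau=\sum_{j\le\tau}p_{\tau j}\,\alpha(s_{\tau j})\,(v_j-o_\tau).\tag{5}
$$

We claim that the vectors (5), restricted to the good rows, span all $d$ coordinates of all those rows over $\mathbb F$.

First treat $X^{i-1}$ and the layer's weights as independent variables. The scores are then linearly independent polynomials without constant terms. Their exponentials are algebraically independent over the rational functions. Indeed, Lemma A.2 provides derivations that kill the variables and all but any chosen one of these exponentials.

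We may therefore test a minor of (5) by substituting numbers for the exponentials, keeping row sums nonzero. In each good row, substitute $1$ at $d+1$ free scores and $0$ elsewhere. The values of $\alpha$ at the chosen scores are arbitrary. Also, $d+1$ generic vectors $v_j$, minus their mean, span $d$ dimensions. So a maximal minor is nonzero. It remains nonzero for the true $X^{i-1}$, since the earlier layers can be set to the identity. This proves the claim.

Next,

$$
Dx_\tau^i=Do_\tau^i\,W_O^i\big(I+W_1^i\operatorname{diag}(\sigma'(u_\tau^i))W_2^i\big),
$$

and both matrix factors are invertible over $\mathbb F$. Include the partial derivatives in $X$, which move $X^0$ freely. The resulting system is block triangular by layer. If $Z$ rows are not good, Lemma A.4 gives

$$
Q+M\ge bnh+d\big(b(l-1)Hn-Z\big)=blnh-dZ .
$$

**Step 4: few rows are bad.** A row at position $\tau$ that is not good has at least $\tau-d$ scores that are not free. So $Z\le blH(d+m)+\Delta/m$ for every $m>0$. Take $m=\sqrt{19\,lhMn}$. Then

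$$
\frac{Q}{blnh}\ge1-\frac{M}{blnh}-\frac dn-2\sqrt{\frac{19\,lhM}{n}}\ge1-11\sqrt{\frac{lhM}{n}}\,,
$$

since $M/(blnh)$ and $d/n$ are each at most $lhM/n\le1$. ∎

### A.7 Proof of Theorem 5.1

The argument of Lemma A.1 applies to the finitely many programs at once. Around almost every input, it gives a ball on which each program that was exact at that input has one exact analytic run. Consider only these programs. Define $\mathbb F$ on this ball, without copies.

Call a continuation $c$ of cost $Q_c$ *cheap* if its run fails to recompute more than $Q_c+M$ marked neurons. Every other continuation satisfies the conclusion of Lemma A.6, so the proofs of (1) and (2) apply to it. It remains to count the cheap continuations.

**Step 1: fix the derivations.** Consider the neurons of all distinct prefixes, over all sequences and continuations. Their pre-activations are nonconstant and inequivalent. To check this, set all $W_2^i=0$, set $W_O^i=0$ for $i\ge2$, and set $W_Q^1=0$ and $W_V^1=W_O^1=I$. A pre-activation becomes the inner product of its weight column with the last embedding plus the mean of the prefix. Distinct prefixes have distinct sets of embeddings, so these bilinear forms differ even up to sign.

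For each marked $v$, apply Lemma A.2 with $\alpha=0$ and with $\beta=1$ only at $v$. Use all exponents, all these pre-activations, and all arguments of $\Phi$ in the runs that are not equivalent to $u_v$. The resulting $D_v$ obeys the chain rule throughout each run that does not recompute $v$.

Let $\mathbb F_0$ be the field generated over $\mathbb C$ by the elements $D_va$, for marked $v$ and prepared words $a$. It has at most $blnh\cdot N$ generators.

**Step 2: a cheap continuation gives a relation.** Let $c$ be cheap. Some combination $D=\sum_v\gamma_vD_v$ over neurons that it does not recompute, with $\gamma\neq0$ and $\gamma_v\in\mathbb F_0$, kills all prepared words that its run uses. So $D$ kills its outputs. Choose a sequence in which $\gamma$ is nonzero.

For this sequence, let $\xi_c$ be the result of applying $D$ to the inputs of layers $2,\dots,l$ at positions less than $n+k$. By (4), $\xi_c\ne0$. Put $t_c=x^1_{n+k}$. Its formula involves no marked neuron, so $Dt_c=0$. Let $G$ be the matrix of Section A.3 for layers $2,\dots,l$ and context length $n+k-1$. The chain rule gives

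$$
G(t_c)\,\xi_c=0.\tag{6}
$$

**Step 3: differentiate the relation.** Let $u_c$ be the first pre-activation in layer $1$ at position $n+k$, for $c$ and its chosen sequence. Apply Lemma A.2 to the network's exponents and pre-activations, with $\alpha=0$ and with $\beta=1$ only at $u_c$. Call the result $\partial_c$.

Let $y$ be the first row of $W_2^1$. Then $\partial_ct_c=u_cy$, and $\partial_ct_{c'}=0$ for $c'\ne c$. Moreover, $\partial_c$ kills all network values at positions less than $n+k$, together with the corresponding $\phi(u)$. It therefore kills $D_v$ of each layer input at those positions, since that is a rational expression in these values and the weights.

Suppose there are more than $blnh\cdot N$ cheap continuations. Then some combination $\partial=\sum_c\kappa_c\partial_c$, with $\kappa\ne0$, kills all generators of $\mathbb F_0$. Hence it kills every $\xi_c$. Fix $c$ with $\kappa_c\ne0$.

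Let $G_m$ be the $m$-th derivative of $G(t)$ in direction $y$, evaluated at $t_c$. It is a rational expression in the weights, the layer inputs, $t_c$, and values of $\exp$, $\Phi$ and $\phi$ at which $\partial$ obeys the chain rule. Thus

$$
\partial G_m=\kappa_cu_c\,G_{m+1}.
$$

Starting from (6), induction gives $G_m\xi_c=0$ for every $m\ge0$.

Finally, the stacked matrices $G_m$ have full column rank. To see this, set $W_O^1=W_1^1=0$, so that layer $1$ is the identity, and set the last embedding to zero. Choose the other embeddings, the later layers and $y$ by Lemma A.3. The columns of $G(\lambda y)$ are then independent analytic functions, so finitely many of their derivatives at $\lambda=0$ have full column rank. The same therefore holds over $\mathbb F$. This forces $\xi_c=0$, a contradiction. ∎
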